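\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate,parskip}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gn}{\mathbb{G}_{n}}
\newcommand{\Qn}{\mathbb{Q}_{n}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bj}{{\bm{j}}}
\newcommand{\bN}{{\bm{N}}}
\newcommand{\e}{{\bm{e}}}

\begin{document}
\title[A short proof for cross-fitting-free DML]{A Short Proof for
Cross-Fitting-Free Debiased Machine Learning with Multiway Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short and elementary proof of the theorem of Chen and Chiang
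(2026) that full-sample debiased GMM estimators are asymptotically linear and
normal under multiway clustering. The mean of a separately exchangeable,
dissociated array is an average of means of i.i.d.\ diagonals, so the empirical
process remainder can be bounded as if the data were independent. The
independent case is then settled with one covering net, applied to the functions
and to their squares. The proof uses no higher-order Hoeffding projections,
chaining, contraction principle or Hoffmann--J{\o}rgensen inequality. It also
gives slightly more: the higher-order remainder terms, the envelope-growth
condition and the dependence of the rate on the largest cluster dimension all
disappear.
\end{abstract}

\maketitle

\section{Introduction}

Debiased machine learning (DML) estimates a finite-dimensional parameter from an
orthogonal moment condition into which a learned nuisance function is
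substituted. The nuisance function is usually learned on a separate fold of the
data; see \citet{CCDDHNR} for independent observations and \citet{CKMS} for
multiway clustered ones. When it is learned on the full sample, one can instead
bound an empirical process uniformly over a shrinking set that contains the
learner, as in \citet{BCK}.

\citet[Theorem~1]{CC} carry out this localisation argument for generalised method
of moments (GMM) estimators with any number $K$ of clustering dimensions. Most of
their proof lies in a local maximal inequality, modelled on that of \citet{CK}
for $U$-processes. They split the empirical process into $2^K-1$ Hoeffding
components and bound each by chaining a Rademacher chaos. The random radius in the
chaining bound is controlled by a transversal partition, the contraction
principle, the Hoffmann--J{\o}rgensen inequality and a lemma of \citet{vdVW11}. A
further lemma transfers covering numbers to classes of conditional expectations,
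and the Jacobian is treated by iterating the von Bahr--Esseen inequality over the
same decomposition. We know of no other proof of the theorem.

This paper replaces these tools with two short lemmas. The first writes the mean
of the array as an average over cyclic diagonals, each of which is an i.i.d.\
sample whose size $n$ is the smallest cluster dimension. This removes the
dependence from both the empirical process and the Jacobian. The second bounds the
i.i.d.\ process. The rate to be proved already contains a factor $\log n$, so one
net of relative radius $1/n$ is enough, and the same net controls the random
radius. What remains is the usual GMM expansion and a covariance count. Apart from
the representation of the array, which is needed even to define the asymptotic
variance, the deepest result we quote for the main theorem is Lyapunov's central
limit theorem.

Both lemmas rest on old ideas. Averaging over independent blocks is due to
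\citet[Section~5]{Hoeffding}. It has been used for graph-dependent sums by
\citet{Janson}, for suprema of multisample $U$-statistics by \citet{CCB}, and for
exchangeable arrays by \citet{DDG}; \citet{HLSW} select independent cells of a
two-way array by random matching. Closest to our argument, \citet[Lemma~1]{CC}
themselves construct cyclic transversals and average over them, but only for the
squared summands of a Hoeffding component. Our observation is that averaging the
original process makes the decomposition unnecessary. Symmetrisation with a single
net, and bounding the empirical radius by a second use of the entropy, go back at
least to \citet{GZ} and \citet[Chapter~II]{Pollard}. Sharper i.i.d.\ bounds by
chaining are given by \citet{GK}, \citet{vdVW11} and \citet{CCK}, and a recent
chaining-free inequality for bounded classes by \citet{Portier}. The GMM expansion
follows \citet{NM} and \citet{CC}, and the central limit step is the projection
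method of \citet{Hajek}, applied to arrays in \citet{DDG} and \citet{CKMS}.

Section~\ref{sec:setup} describes the sampling scheme. Section~\ref{sec:gmm}
states the main theorem and compares it with the original.
Section~\ref{sec:max} states the two lemmas and the resulting maximal inequality.
It ends with a by-product, not used for the main theorem: the same lemmas sharpen
the componentwise local maximal inequality of \citet{CC}. All proofs are in the
appendix.

\section{Setup and Notation}\label{sec:setup}

Fix $K\ge1$. For $\bN=(N_1,\dots,N_K)$, put $[N_k]=\{1,\dots,N_k\}$ and
\[
[\bN]=\prod_{k=1}^K[N_k],\qquad N=\prod_{k=1}^K N_k,\qquad
n=\min_k N_k,\qquad \overline N=\max_k N_k .
\]
The data are the cells $\bi\in[\bN]$ of an array $\{X_\bi\}_{\bi\in\N^K}$ that is
separately exchangeable and dissociated:
\begin{enumerate}
\item[(SE)] The law of the array is unchanged when each coordinate of the index is
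relabelled by its own permutation of $\N$.
\item[(D)] Two sets of cells are independent whenever every index in the first set
differs in every coordinate from every index in the second.
\end{enumerate}
As in \citet{CC}, the array is given with its Aldous--Hoover--Kallenberg
representation \citep[Chapter~7]{Kallenberg},
\begin{equation}\label{eq:AHK}
X_\bi=\tau\bigl(\{U_{\bi\odot\e}\}_{\e\in\{0,1\}^K\setminus\{\bm0\}}\bigr),
\end{equation}
in which $\tau$ is measurable, $\odot$ multiplies coordinatewise, and the $U$'s
with distinct labels are i.i.d.

\subsection*{Notation.}
We write $\e_k$ for the $k$-th unit vector, $\bm1=(1,\dots,1)$, $Qf=\int f\,dQ$,
$\|f\|_{Q,r}=(Q|f|^r)^{1/r}$ and $\|Z\|_\calF=\sup_{f\in\calF}|Z(f)|$. With $P$ the
law of one cell, let
\[
\E_Nf=\frac1N\sum_{\bi\in[\bN]}f(X_\bi),\qquad \Gn f=\sqrt n\,(\E_Nf-Pf),\qquad
\Qn f=\frac1n\sum_{t=1}^nf(Y_t),
\]
where $Y_1,\dots,Y_n$ are i.i.d.\ with law $P$. Following \citet{CC}, we take all
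function classes to be pointwise measurable, so that suprema reduce to countable
ones. For a class $\calF$ with measurable envelope $F$, set
\[
\lambda(\varepsilon)=1+\log\sup_Q
N\bigl(\calF,\|\cdot\|_{Q,2},\varepsilon\|F\|_{Q,2}\bigr),
\]
where $N(\cdot,\cdot,\cdot)$ is the covering number and $Q$ ranges over finitely
supported probability measures. The class is VC-type with characteristics $(A,v)$
if $\lambda(\varepsilon)\le1+v\log(A/\varepsilon)$ for $0<\varepsilon\le1$.

\section{Debiased Machine Learning for GMM}\label{sec:gmm}

Limits are taken as $n\to\infty$ along an arbitrary sequence of data generating
processes $P_n\in\mathcal P_n$; this is the meaning of uniformity over
$\mathcal P_n$ in \citet{CC}. The score $\psi(x,\theta,\eta)\in\R^q$, the convex
nuisance space $\Gamma\subset L_2(P_n)$ and the true nuisance value
$\eta_0\in\Gamma$ may change with $n$. The target is
$\theta_0\in\Theta\subset\R^d$, and $d$ and $q$ are fixed. Given a full-sample
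learner $\widehat\eta$ and a positive semi-definite matrix $\widehat\Upsilon$, the
estimator is
\[
\widehat\theta\in\arg\min_{\theta\in\Theta}
\widehat\psi_N(\theta)'\widehat\Upsilon\widehat\psi_N(\theta),\qquad
\widehat\psi_N(\theta)=\E_N\psi(\cdot,\theta,\widehat\eta).
\]
We abbreviate
\begin{gather*}
\psi_0=\psi(\cdot,\theta_0,\eta_0),\qquad
f(\eta)=\psi(\cdot,\theta_0,\eta)-\psi_0,\\
\dot\psi(x,\eta)=\partial_\theta\psi(x,\theta_0,\eta),\qquad
m(\eta)=P_n\psi(\cdot,\theta_0,\eta).
\end{gather*}
Gateaux differentiability of $m$ means that at each $\eta\in\Gamma$ the one-sided
derivatives in the directions $h\in\Gamma-\eta$ are the values $Dm(\eta)[h]$ of a
bounded linear map on the closed span of $\Gamma-\eta_0$.

\begin{assumption}\label{as:main}
For deterministic sets $\mathcal H_n\subset\Gamma$, let
\[
\Gamma_n(\eta_0)=\{\eta\in\mathcal H_n:\|\eta-\eta_0\|_{P_n,2}\le C_1n^{-1/4}\},
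\]
and let $\mathcal N(\theta_0)$ be a ball of fixed radius about $\theta_0$. The
following hold for large $n$, with positive constants
$C_1,\dots,C_4,\alpha,\delta$ that depend on neither $n$ nor $P_n$.
\begin{enumerate}[(i)]
\item The array satisfies (SE) and (D).
\item The map $m$ is Gateaux differentiable, $m(\eta_0)=0$, $Dm(\eta_0)=0$ and,
for all $\eta\in\Gamma$,
\[
\|Dm(\eta)-Dm(\eta_0)\|_{\rm op}\le C_4\|\eta-\eta_0\|_{P_n,2},\quad
P_n\|f(\eta)\|^2\le C_2\|\eta-\eta_0\|_{P_n,2}^2 .
\]
\item The score is continuously differentiable in $\theta$, and
$P_n\sup_{\eta\in\Gamma_n(\eta_0)}\|\dot\psi(\cdot,\eta)\|^{1+\delta}\le C_3$.
\item For some $B\ge0$ with
$P_n\sup_{\eta\in\Gamma_n(\eta_0)}B(\cdot,\eta)^{1+\delta}\le C_3$,
\[
\|\partial_\theta\psi(x,\theta,\eta)-\dot\psi(x,\eta)\|
\le B(x,\eta)\|\theta-\theta_0\|^\alpha,\qquad\theta\in\mathcal N(\theta_0).
\]
\item $\|\widehat\eta-\eta_0\|_{P_n,2}=o_{P_n}(n^{-1/4})$, and
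$\widehat\eta\in\mathcal H_n$ with probability tending to one.
\item $P_n\|\psi_0\|^{2+\delta}\le C_3$.
\item The matrix
$J_0=-\partial_\theta P_n\psi(\cdot,\theta,\eta_0)|_{\theta=\theta_0}$ has $d$
singular values bounded away from zero.
\item For $a=\dot\psi$ and for $a=B$, and whenever $\delta_n\downarrow0$,
\[
P_n\sup_{\eta\in\Gamma:\,\|\eta-\eta_0\|_{P_n,2}\le\delta_n}
\|a(\cdot,\eta)-a(\cdot,\eta_0)\|\to0 .
\]
\end{enumerate}
\end{assumption}

This is Assumption~1 of \citet{CC}, with the same numbering, less its clauses on
almost-sure continuity in $\eta$, which we do not use. As there, $\theta_0$ being
interior to $\Theta$ refers to a neighbourhood that does not shrink with $n$.

\begin{theorem}[Asymptotic linearity and normality]\label{thm:main}
Let Assumption~\ref{as:main} hold. Suppose that
$\widehat\theta\overset p\to\theta_0\in{\rm int}(\Theta)$ and
$\widehat\Upsilon\overset p\to\Upsilon$, where $\Upsilon$ is positive definite with
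eigenvalues bounded away from zero and infinity. Suppose also that
\[
\calF_n=\{f_j(\eta)-P_nf_j(\eta):\eta\in\Gamma_n(\eta_0),\ 1\le j\le q\}
\]
is VC-type with characteristics $A_n\ge e$ and $v_n\ge1$, for an envelope $F_n$
with $\|F_n\|_{P_n,r}<\infty$ for some $r>2$. Put
$\Lambda=(J_0'\Upsilon J_0)^{-1}J_0'\Upsilon$ and
\[
L_n=v_n\log(A_n\vee n),\qquad
\rho_n=\Bigl(\frac{L_n}{n^{1/2}}\Bigr)^{1/2}\vee
\frac{\|F_n\|_{P_n,r}L_n}{n^{1/2-1/r}} .
\]
Then the following hold uniformly over $\mathcal P_n$.
\begin{enumerate}[(i)]
\item $\sqrt n(\widehat\theta-\theta_0)
=\Lambda\sqrt n\,\E_N\psi_0+O_{P_n}(\rho_n)+o_{P_n}(1)$.
\item Suppose further that $\rho_n\to0$, that $n/N_k\to\mu_k$ for each $k$, and
that the eigenvalues of
\[
\Psi_{0,n}=\sum_{k=1}^K\mu_k{\rm Var}\bigl(\E[\psi_0(X_{\bm1})\mid U_{\e_k}]\bigr)
\]
are bounded away from zero. Then, with $V_{0,n}=\Lambda\Psi_{0,n}\Lambda'$,
\[
V_{0,n}^{-1/2}\sqrt n(\widehat\theta-\theta_0)\overset d\to N(0,I_d).
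\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:main} for the proof. It starts from the identity
\begin{equation}\label{eq:split}
\sqrt n\,\widehat\psi_N(\theta_0)
=\sqrt n\,\E_N\psi_0+\sqrt n\,m(\widehat\eta)+\Gn f(\widehat\eta).
\end{equation}
The first term supplies the normal limit and orthogonality removes the second.
Only the third calls for a maximal inequality.

\begin{remark}[Comparison with the original statement]
Theorem~1 of \citet{CC} has the remainder
$\sum_{k=1}^KO_{P_n}(\rho_{n,k})+o_{P_n}(1)$, where, with
$\overline L_n=v_n\log(A_n\vee\overline N)$,
\[
\rho_{n,k}=\Bigl(\frac{\overline L_n}{n^{1-1/(2k)}}\Bigr)^{k/2}\vee
\Bigl(\frac{\|F_n\|_{P_n,r}\overline L_n}{n^{1/2-1/r}}\Bigr)^{k}.
\]
Its rate condition for normality says that every $\rho_{n,k}$ tends to zero. Since
$\rho_n\le\rho_{n,1}$, Theorem~\ref{thm:main} implies both parts of that theorem.
Its further hypotheses $F_n\ge1$, $A_n\ge e^{2(K-1)}/16$ and
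$n^{1/4}\|F_n\|_{P_n,2}\le A_n\vee\overline N$ are not needed. Nor is any bound on
the imbalance of the array: if $\overline N\ge e^{\sqrt n}$, the original rate
condition fails for every class $\calF_n$, whereas $\rho_n$ does not involve
$\overline N$.
\hfill$\lozenge$
\end{remark}

\section{Maximal Inequalities under Separate Exchangeability}\label{sec:max}

The results of this section are nonasymptotic, and the array satisfies (SE) and
(D) throughout. The first lemma disposes of the dependence.

\begin{lemma}[Diagonal averaging]\label{lem:diag}
For every class $\calG$ of real functions,
$\E\|\E_N\|_\calG\le\E\|\Qn\|_\calG$. The same holds if $n$ is any positive integer
not exceeding $\min_kN_k$.
\end{lemma}

The second concerns only the i.i.d.\ sample. Let $\calF$ have an envelope
$F\in L_2(P)$, let $\sigma\ge\sup_{f\in\calF}\|f\|_{P,2}$, and put
\[
M=\max_{t\le n}F(Y_t),\qquad \|M\|_2=(\E M^2)^{1/2},\qquad
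s=\Bigl(\E\sup_{f\in\calF}\Qn f^2\Bigr)^{1/2}.
\]

\begin{lemma}[One net]\label{lem:net}
Let $0<\varepsilon\le1$ and $\kappa=\sqrt{8\lambda(\varepsilon)/n}<\infty$. Then
\[
\E\|\Qn-P\|_\calF\le4\varepsilon\|F\|_{P,2}+\kappa s,\qquad
s\le\sigma+8\varepsilon\|F\|_{P,2}+\kappa\|M\|_2 .
\]
\end{lemma}

The choice $\varepsilon=1/n$ gives the inequality used for
Theorem~\ref{thm:main}.

\begin{theorem}[Local maximal inequality for the whole process]\label{thm:max}
If $\lambda(1/n)<\infty$, then, for every $K$ and $\bN$,
\[
\E\|\Gn\|_\calF\le3\sigma\sqrt{\lambda(1/n)}
+35\,\frac{\lambda(1/n)\|M\|_2}{\sqrt n}.
\]
\end{theorem}

These three statements are proved in Appendix~\ref{pf:max}.

Theorem~\ref{thm:max} does not detect the faster decay of the higher-order
Hoeffding components. That decay plays no part in Theorem~\ref{thm:main}, but it
matters in degenerate problems, and we close by noting that the two lemmas help
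there as well. Fix $\e\in\{0,1\}^K$ with $k\ge1$ ones, and let
$I_\e=\{\bi\odot\e:\bi\in[\bN]\}$. Put
$W_\bi=\{U_{\bi\odot\e'}\}_{\bm0\ne\e'\le\e}$, which depends only on $\bi\odot\e$,
and define $P_\e f$ by $(P_\e f)(W_\bi)=\E[f(X_\bi)\mid W_\bi]$. Let $\mathsf E_l$
integrate out all $U_\bj$ with $j_l\ne0$. By inclusion--exclusion, the Hoeffding
component \citep{CKS} of a centred $f$ is
\[
H^\e(f)=\frac1{|I_\e|}\prod_{l:\,e_l=1}(1-\mathsf E_l)
\sum_{\bi\in I_\e}(P_\e f)(W_\bi).
\]
Write $\lambda_\e$ and $M_\e$ for $\lambda$ and $M$ computed for the class
$P_\e\calF$, the envelope $P_\e F$ and $n$ independent copies of $W_{\bm1}$, and set
$J_\e(\delta)=\int_0^\delta\lambda_\e(u)^{k/2}\,du$.

\begin{theorem}[Local maximal inequality for a component]\label{thm:comp}
Let $\calF$ be centred, let $\sigma_\e>0$ satisfy
$\sup_{f\in\calF}\|P_\e f\|_{P,2}\le\sigma_\e\le\|P_\e F\|_{P,2}$, and put
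$\delta_\e=\sigma_\e/\|P_\e F\|_{P,2}$. Up to a constant depending only on $k$,
\[
|I_\e|^{1/2}\,\E\|H^\e\|_\calF\lesssim J_\e(\delta_\e)\|P_\e F\|_{P,2}
+\frac{\lambda_\e(\delta_\e)^{(k+1)/2}\|M_\e\|_2}{\sqrt n}.
\]
\end{theorem}

Appendix~\ref{pf:comp} contains the proof. Theorem~5 of \citet{CC} is the same
bound with $J_\e^2(\delta_\e)/\delta_\e^2$ in place of
$\lambda_\e(\delta_\e)^{(k+1)/2}$. As $\lambda_\e$ is non-increasing and at least
one, $J_\e^2(\delta_\e)/\delta_\e^2\ge\lambda_\e(\delta_\e)^k
\ge\lambda_\e(\delta_\e)^{(k+1)/2}$, so Theorem~\ref{thm:comp} contains it.

\section{Conclusion}

At the $\sqrt n$ scale, the remainder terms of a full-sample debiased GMM
estimator under multiway clustering obey the same bounds as for $n$ independent
observations. The dependence needs separate attention only in the leading term,
where it determines the variance. Lemma~\ref{lem:diag} places no complexity
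restriction on the function class, so any i.i.d.\ bound on the expected supremum,
such as one based on bracketing, can replace Lemma~\ref{lem:net} in the argument.

\appendix
\section{Appendix}

The letter $\xi$ denotes independent uniform random signs, independent of all
other variables. The two textbook inequalities for such signs that we use are
stated and proved in Lemma~\ref{lem:aux}.

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Work along a given sequence $P_n\in\mathcal P_n$ and write $P=P_n$. Roman numerals
refer to Assumption~\ref{as:main}. With probability tending to one,
$\widehat\eta\in\Gamma_n(\eta_0)$ and the segment from $\theta_0$ to
$\widehat\theta$ lies in $\mathcal N(\theta_0)\cap{\rm int}(\Theta)$. We argue on
this event.

Lemma~\ref{lem:diag} for the single function $h-Ph$ gives
$\E|\Gn h|\le\|h\|_{P,2}$. In particular, $\sqrt n\,\E_N\psi_0=O_P(1)$. Applying the
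same bound to $h1\{|h|\le n^{1/4}\}$, and bounding the rest of $h$ in $L_1(P)$, we
get
\begin{equation}\label{eq:lln}
\E|\E_Nh-Ph|\le n^{-1/4}+2n^{-\delta/4}P|h|^{1+\delta}.
\end{equation}

\textbf{Step 1} (Jacobian). Put
\[
\omega=\sup_{\eta\in\Gamma_n(\eta_0)}\|\dot\psi(\cdot,\eta)-\dot\psi(\cdot,\eta_0)\|,
\qquad \overline B=\sup_{\eta\in\Gamma_n(\eta_0)}B(\cdot,\eta).
\]
Then $P\omega\to0$ by (viii) and $P\overline B=O(1)$ by (iv). The set
$\Gamma_n(\eta_0)$ need not contain $\eta_0$, but by (v) it is non-empty for large
$n$; fix a non-random $\eta_*$ in it. Comparison with $\eta_*$ through (viii) shows
that $\|\dot\psi(\cdot,\eta_0)\|$ and $B(\cdot,\eta_0)$ have bounded expectations.
So (iv) allows differentiation under the expectation, and
$J_0=-P\dot\psi(\cdot,\eta_0)=O(1)$.

Let $\widehat J(\theta)=-\partial_\theta\widehat\psi_N(\theta)$. For all $\theta$ on
the segment,
\begin{equation}\label{eq:jac}
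\|\widehat J(\theta)-J_0\|\le
\|\widehat\theta-\theta_0\|^\alpha\,\E_N\overline B+2\,\E_N\omega
+\|(\E_N-P)\dot\psi(\cdot,\eta_*)\|+P\omega .
\end{equation}
The first two terms are $o_P(1)$ by Markov's inequality and consistency. The third
is $o_P(1)$ by (iii) and \eqref{eq:lln}, applied entrywise.

\textbf{Step 2} (Linear representation). Put
$\overline J=\int_0^1\widehat J(\theta_0+t(\widehat\theta-\theta_0))\,dt$. The
first-order condition for $\widehat\theta$ reads
\[
\widehat J(\widehat\theta)'\widehat\Upsilon
\bigl\{\widehat\psi_N(\theta_0)-\overline J(\widehat\theta-\theta_0)\bigr\}=0 .
\]
By \eqref{eq:jac}, both $\widehat J(\widehat\theta)$ and $\overline J$ equal
$J_0+o_P(1)$. The matrices $J_0$, $\Upsilon$ and, by (vii),
$(J_0'\Upsilon J_0)^{-1}$ are bounded. Hence $\Lambda=O(1)$ and
\begin{equation}\label{eq:lin}
\sqrt n(\widehat\theta-\theta_0)
=\{\Lambda+o_P(1)\}\sqrt n\,\widehat\psi_N(\theta_0).
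\end{equation}
It remains to bound the last two terms of \eqref{eq:split}.

For $\eta\in\Gamma$ and $h=\eta-\eta_0$, the map $t\mapsto m(\eta_0+th)$ is
differentiable on $[0,1]$, with derivative $Dm(\eta_0+th)[h]$. By (ii), it vanishes
at $t=0$ and its derivative has norm at most $C_4\|h\|_{P,2}^2$. The mean value
inequality and (v) give
\[
\sqrt n\,\|m(\widehat\eta)\|\le C_4\sqrt n\,\|\widehat\eta-\eta_0\|_{P,2}^2=o_P(1).
\]

Next apply Theorem~\ref{thm:max} to $\calF_n$. By (ii) we may take
$\sigma=C_1C_2^{1/2}n^{-1/4}$. Moreover,
$\lambda(1/n)\le1+v_n\log(A_nn)\le3L_n$, and $\|M\|_2\le n^{1/r}\|F_n\|_{P,r}$
because $M^r\le\sum_tF_n(Y_t)^r$. Thus $\E\|\Gn\|_{\calF_n}=O(\rho_n)$, and
\[
\|\Gn f(\widehat\eta)\|\le\sqrt q\,\|\Gn\|_{\calF_n}=O_P(\rho_n).
\]
Substituting \eqref{eq:split} into \eqref{eq:lin} proves the first part of the
theorem, whether or not $\rho_n$ is bounded.

\textbf{Step 3} (Normality). Since $\Lambda J_0=I_d$, the matrix $V_{0,n}$ is
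invertible. The matrix $T=V_{0,n}^{-1/2}\Lambda$ satisfies $T\Psi_{0,n}T'=I_d$, so
$T$ and $V_{0,n}^{-1/2}=TJ_0$ are bounded. By the first part and the
Cram\'er--Wold device, it suffices to show $\sqrt n\,\E_Nh\overset d\to N(0,1)$ for
$h=u'T\psi_0$, where $u$ is a fixed unit vector. Note that $Ph=0$ and
$P|h|^{2+\delta}=O(1)$.

For $j\in[N_k]$, let $Z_{k,j}=\E[h(X_\bi)\mid U_{j\e_k}]$, where $\bi$ is any index
with $i_k=j$. By \eqref{eq:AHK}, this does not depend on the choice of $\bi$. The
$Z_{k,j}$ are independent and centred, their laws do not depend on $j$, and
$\E|Z_{k,j}|^{2+\delta}\le P|h|^{2+\delta}$. With
$R_\bi=h(X_\bi)-\sum_kZ_{k,i_k}$,
\begin{equation}\label{eq:proj}
\sqrt n\,\E_Nh=\sum_{k=1}^K\sum_{j=1}^{N_k}\frac{\sqrt n}{N_k}Z_{k,j}
+\frac{\sqrt n}{N}\sum_{\bi\in[\bN]}R_\bi .
\end{equation}
We have $\E[R_\bi\mid U_{i_k\e_k}]=0$ for every $k$, and hence
$\E R_\bi^2\le Ph^2$. If $\bi$ and $\bj$ agree in no coordinate, $R_\bi$ and $R_\bj$
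are independent. If they agree only in coordinate $k$, they are independent given
$U_{i_k\e_k}$. In both cases $\E R_\bi R_\bj=0$. At most $K^2N^2/n^2$ pairs agree in
two or more coordinates, so the last term of \eqref{eq:proj} has second moment at
most $K^2Ph^2/n\to0$.

The double sum in \eqref{eq:proj} has independent terms and variance
\[
\sum_k\frac n{N_k}\E Z_{k,1}^2=u'T\Psi_{0,n}T'u+o(1)\to1 .
\]
The absolute moments of order $2+\delta$ of its terms add up to at most
$\sum_kN_k(\sqrt n/N_k)^{2+\delta}P|h|^{2+\delta}=O(n^{-\delta/2})$. Lyapunov's
theorem completes the proof. \qed

\subsubsection{Proofs of Lemmas~\ref{lem:diag} and \ref{lem:net} and of
Theorem~\ref{thm:max}}\label{pf:max}\leavevmode

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Read the $k$-th coordinate of an index modulo $N_k$. For each $t$, the shift
$\bi\mapsto\bi+t\bm1$ permutes $[\bN]$, so
\[
\E_Ng=\frac1N\sum_{\bi\in[\bN]}\ \frac1n\sum_{t=1}^ng(X_{\bi+t\bm1}).
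\]
Since $n\le N_k$ for all $k$, any two of the indices
$\bi+\bm1,\dots,\bi+n\bm1$ differ in every coordinate. By (D), each of these cells
is independent of the preceding ones, and by (SE) it has law $P$. Each inner
average is therefore a copy of the process $\Qn$. Take the supremum over $g$, use
the triangle inequality, and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Fix $Y_1,\dots,Y_n$ and put $S=\sup_{f\in\calF}\|f\|_{\Qn,2}$. Take a smallest
cover of $\calF$ by $L_2(\Qn)$-balls of radius $\varepsilon\|F\|_{\Qn,2}$, and pick
a member of $\calF$ from each ball. This gives $\calG\subset\calF$ with
$\log(2|\calG|)\le\lambda(\varepsilon)$, such that each $f\in\calF$ is within
$2\varepsilon\|F\|_{\Qn,2}$ of some $g\in\calG$. For such a pair and $p\in\{1,2\}$,
\[
\Qn|f^p-g^p|\le2\varepsilon\|F\|_{\Qn,2}(2S)^{p-1},\qquad
\|g^p\|_{\Qn,2}\le M^{p-1}S,
\]
the first by the Cauchy--Schwarz inequality. Lemma~\ref{lem:aux}(b) now yields
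\[
2\,\E_\xi\sup_{f\in\calF}\Bigl|\frac1n\sum_{t=1}^n\xi_tf(Y_t)^p\Bigr|
\le4\varepsilon\|F\|_{\Qn,2}(2S)^{p-1}+\kappa M^{p-1}S .
\]
Integrate over the sample. As $\E S^2=s^2\le PF^2<\infty$, Lemma~\ref{lem:aux}(a)
and the Cauchy--Schwarz inequality give
\[
\E\sup_{f\in\calF}|(\Qn-P)f^p|
\le4\varepsilon\|F\|_{P,2}(2s)^{p-1}+\kappa\|M\|_2^{p-1}s .
\]
For $p=1$ this is the first claim. For $p=2$ it gives $s^2\le\sigma^2+bs$ with
$b=8\varepsilon\|F\|_{P,2}+\kappa\|M\|_2$, and therefore $s\le\sigma+b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Apply Lemma~\ref{lem:diag} to $\{f-Pf:f\in\calF\}$, and then Lemma~\ref{lem:net}
with $\varepsilon=1/n$. Writing $\lambda=\lambda(1/n)\ge1$ and using
$\|F\|_{P,2}\le\|M\|_2$,
\[
\E\|\Gn\|_\calF\le\frac{4\|M\|_2}{\sqrt n}
+\sqrt{8\lambda}\Bigl(\sigma+\frac{8\|M\|_2}{n}
+\sqrt{\frac{8\lambda}n}\,\|M\|_2\Bigr).
\]
The result follows because $\sqrt8<3$ and $4+8\sqrt8+8<35$.
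\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:comp}}\label{pf:comp}
Put $\xi_\bi=\prod_{l:\,e_l=1}\xi_{l,i_l}$. This proof alone uses chaining, through
the standard entropy bound for Rademacher chaos
\citep[Corollaries~3.2.6 and~5.1.8]{dlPG}: for bounded
$\mathcal A\subset\R^{I_\e}$ with the Euclidean norm, and up to a constant
depending only on $k$,
\begin{equation}\label{eq:chaos}
\E\sup_{a\in\mathcal A}\Bigl|\sum_{\bi\in I_\e}\xi_\bi a_\bi\Bigr|\lesssim
\int_0^{\sup_{\mathcal A}\|a\|}\{1+\log N(\mathcal A,\|\cdot\|,u)\}^{k/2}\,du .
\end{equation}

We replace the factors $1-\mathsf E_l$ in $H^\e$ by signs, one at a time. To treat
coordinate $l$, group the summands by the value of $i_l$, and condition on
$\{U_\bj:j_l=0\}$ and on the signs already introduced. The groups are then
independent and $\mathsf E_l$ takes their means, so Lemma~\ref{lem:aux}(a) replaces
$1-\mathsf E_l$ by $\xi_{l,i_l}$ at the cost of a factor $2$.

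Let $Q$ be the empirical measure of $\{W_\bi\}_{\bi\in I_\e}$. Apply
\eqref{eq:chaos} conditionally, with $a_\bi=|I_\e|^{-1/2}(P_\e f)(W_\bi)$, and split
the integral at $u=\delta_\e\|P_\e F\|_{Q,2}$. This gives
\[
|I_\e|^{1/2}\,\E\|H^\e\|_\calF\lesssim J_\e(\delta_\e)\,\E\|P_\e F\|_{Q,2}
+\lambda_\e(\delta_\e)^{k/2}\,\E\sup_{f\in\calF}\|P_\e f\|_{Q,2}.
\]
The first expectation on the right is at most $\|P_\e F\|_{P,2}$. For the second,
note that the $W_\bi$ form a $k$-way array satisfying (SE) and (D), with all sides
at least $n$. Jensen's inequality, Lemma~\ref{lem:diag} for the functions
$(P_\e f)^2$, and Lemma~\ref{lem:net} with $\varepsilon=\delta_\e$ bound it by
$9\sigma_\e+\sqrt{8\lambda_\e(\delta_\e)/n}\,\|M_\e\|_2$. Finally,
$\sigma_\e\lambda_\e(\delta_\e)^{k/2}\le J_\e(\delta_\e)\|P_\e F\|_{P,2}$ because
$\lambda_\e$ is non-increasing. \qed

\subsection{Auxiliary Lemmas}

The following facts are classical; see \citet[Sections~2.2--2.3]{vdVW96}.

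\begin{lemma}[Symmetrisation and finite maxima]\label{lem:aux}
\textup{(a)} For independent processes $Z_1,\dots,Z_n$ indexed by $\calF$, with
$\E\|Z_t\|_\calF<\infty$,
\[
\E\Bigl\|\sum_t(Z_t-\E Z_t)\Bigr\|_\calF\le2\,\E\Bigl\|\sum_t\xi_tZ_t\Bigr\|_\calF .
\]
\textup{(b)} For a finite set $\mathcal A\subset\R^n$ of vectors of Euclidean norm
at most $R$,
\[
\E\max_{a\in\mathcal A}\Bigl|\sum_t\xi_ta_t\Bigr|\le R\sqrt{2\log(2|\mathcal A|)} .
\]
\end{lemma}

\begin{proof}
(a) Let $(Z_t')$ be an independent copy of $(Z_t)$. By Jensen's inequality the left
side is at most $\E\|\sum_t(Z_t-Z_t')\|_\calF$. The differences are independent and
symmetric, so multiplying them by the $\xi_t$ does not change their joint law. Now
use the triangle inequality.

(b) Call the left side $x$. For $u>0$, Jensen's inequality and
$\cosh y\le e^{y^2/2}$ give
$e^{ux}\le2\sum_{a\in\mathcal A}\prod_t\cosh(ua_t)\le2|\mathcal A|e^{u^2R^2/2}$.
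Take logarithms and optimise over $u$.
\end{proof}

\end{document}
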